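# Undetectable Modes and the Complexity of Horizon-Optimal LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horizon-optimal LQR chooses the number of steps together with the control, at a price $w$ per step. A recent shifted-chart method extends the linear-time scan of candidate horizons from positive definite to positive semidefinite costs without changing its order of complexity. We ask whether the semidefinite problem is really no harder. We fix a time-invariant plant with real algebraic entries and measure time in the bit length of the initial state, penalty, horizon bound and tolerance. With a definite running cost, the optimal horizon grows at most logarithmically with the initial state and is found in polynomial time. With semidefinite costs, finding it is NP-hard for a single controllable four-state plant with integer entries. Under a horizon bound $N$, so is finding a horizon whose cost is within a factor $N^\gamma$ of optimal, for some $\gamma>0$. We then identify the modes responsible. For a stabilizable plant, a horizon optimal to any additive tolerance is found in polynomial time if the angle of every undetectable mode is a rational multiple of $\pi$. Conversely, every algebraic $\zeta$ with $|\zeta|\ge1$ and any other angle is, with its conjugate, the only eigenvalue of some hard plant. For definite terminal costs the same dichotomy holds with $|\zeta|=1$ in place of $|\zeta|\ge1$. The hard instances have horizons exponential in a power of the input length.

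*Nomenclature*

| Symbol | Meaning |
|---|---|
| $\Sigma=(A,B,Q,R,Q_f)$ | plant: dynamics, running costs, terminal cost |
| $T,\ N,\ w,\ \delta$ | horizon, horizon bound, penalty, tolerance |
| $V_T,\ J_T,\ J^\star$ | LQR value, $V_T+wT$, least value of $J_T$ |
| $\zeta=\rho\omega,\ \omega=e^{i\pi\alpha}$ | a mode, its modulus and its phase |
| $(a,b,c)$ | instance of the quadratic congruence problem |
| $C$ | a constant depending only on $\Sigma$, possibly different at each use |

## I. INTRODUCTION

Many control tasks are meant to end, and their duration is then part of the decision. The linear quadratic version of this problem adds a charge for elapsed time to the usual cost [1], [2]. For stationary data, one Riccati pass gives the costs of all horizons up to $N$ [3]. For time-varying data, Dai and Ren [4] obtain them in $O(Nn^3)$ operations by composing maps of the inverse cost-to-go, which needs definite state costs. Dinesh and Roy [5] shift that coordinate and reach the same bound for semidefinite costs, under invertibility conditions. Their analysis is simplest when the dynamics contract the unpenalized directions, and their stress case contains an unstable unpenalized mode.

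Counted per horizon, semidefinite costs therefore add nothing. That count leaves open how many horizons must be examined. For a time-invariant plant an instance is just a state and a few numbers, and a scan can be exponentially longer than this input. We ask whether admitting semidefinite costs changes the complexity of the problem itself and, if it does, through which modes.

Two lines of earlier work bear on the question. The first concerns Riccati equations, whose solutions can oscillate or converge slowly when detectability fails [6], [7]. The second concerns linear recurrence sequences. Detecting a zero of such a sequence is NP-hard when its order is unbounded [8]. Taking $B=0$ and $Q=0$ transfers this to horizon selection, but only when the plant is part of the input and its dimension grows. At any fixed order, zeros below a bound given in binary can be detected in randomized polynomial time [9]. We know of no earlier hardness result for horizon-optimal LQR in fixed dimension.

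Our reduction starts from the quadratic congruences of Manders and Adleman [10], which also make quartic integer minimization in the plane hard [11]. Repeated irrational rotations were linked to Diophantine approximation by Ouaknine and Worrell [12]. Continued fractions were used for hardness in fixed dimension by Nguyen and Pak [13]. Here the rotation is fixed in advance, so the whole instance must be carried by the initial state.

We prove the following for fixed time-invariant plants with real algebraic entries.

1. *Tractable plants.* A detectable running cost forces a logarithmic optimal horizon (Proposition 1). For stabilizable plants, undetectable modes of rational angle still allow a polynomial-time search to any additive tolerance (Theorem 1).
2. *Hard plants.* Every algebraic $\zeta$ of irrational angle with $|\zeta|\ge1$ yields a controllable four-state, single-input plant for which the search is NP-hard, even approximately (Theorem 2). If $|\zeta|=1$, an eight-state plant is hard at small tolerances although its terminal cost is definite (Theorem 3).
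3. *A dichotomy.* Unless P = NP, these results determine exactly which sets of unpenalized modes guarantee a polynomial-time search for stabilizable plants, with or without a definite terminal cost (Theorem 4).

Section II formulates the problem. Sections III and IV treat tractable and hard plants, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Horizon-Optimal LQR for a Fixed Plant

A *plant* is a tuple $\Sigma=(A,B,Q,R,Q_f)$ of matrices with real algebraic entries, where $Q,Q_f\succeq0$ and $R\succ0$. Write $\|x\|_Q^2=x^\top Qx$. For $x_{k+1}=Ax_k+Bu_k$ and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, set

$$
V_T(x_0)=\min_u\Big\{\sum_{k=0}^{T-1}\ell(x_k,u_k)+\|x_T\|_{Q_f}^2\Big\},\qquad J_T=V_T(x_0)+wT. \tag{1}
$$

We omit the factor $\frac12$ of [5], which only rescales $w$. A superscript $T$ is a power, and $\top$ is the transpose.

**Problem HOR($\Sigma$).** Given $x_0\in\mathbb Q^n$, rationals $w,\delta>0$ and $N\in\{1,2,\dots\}\cup\{\infty\}$, find $1\le T\le N$ with

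$$
J_T\le J^\star+\delta,\qquad J^\star=\min_{1\le t\le N}J_t .
$$

Inputs are written in binary, and *polynomial* refers to their total length. The plant is not an input, so quantities depending only on $\Sigma$ are precomputed. We call a search problem NP-hard if one call to it decides an NP-complete problem in polynomial time.

Three elementary facts will be used. First, every optimal horizon is at most $1+V_1(x_0)/w$. Second, $V_T(x_0)$ can be computed exactly in time polynomial in $T$ and the input length, by solving the normal equations of (1) over a fixed number field. Third, if $(A,B)$ is stabilizable, using a stabilizing feedback shows that for all $T$,

$$
V_T(x)\le C\|x\|^2,\qquad |V_T(x)-V_T(x')|\le C\|x-x'\|\,\|x+x'\|. \tag{2}
$$

### B. Unpenalized and Critical Modes

An *unpenalized mode* is an eigenvalue of $A$ on the unobservable subspace $\mathcal N=\bigcap_{k\ge0}\ker QA^k$. It is *undetectable* if $|\zeta|\ge1$, and $(Q,A)$ is *detectable* if there are no such modes.

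An unpenalized mode $\zeta$ is *critical* if $|\zeta|=1$, or if $|\zeta|>1$ and $Q_f$ is singular. A nonzero number $\zeta$ has *rational angle* if $\arg\zeta\in\pi\mathbb Q$, and *irrational angle* otherwise.

### C. Results Used

**(F1)** [14] If $(A,B)$ is stabilizable and no unpenalized mode lies on the unit circle, the discrete algebraic Riccati equation has a unique stabilizing solution, and it is positive semidefinite.

**(F2)** [10] Given natural numbers $a,b,c$, it is NP-complete to decide whether some integer $m$ satisfies

$$
m^2\equiv a\pmod b,\qquad 0\le m\le c. \tag{3}
$$

We may assume $b\ge2$ and $0\le a,c<b$.

**(F3)** [15] If $e^{i\pi\alpha}$ is algebraic and $\alpha$ is real and irrational, there is a constant $C$ such that $|q\alpha-p|\ge(2q)^{-C}$ for all integers $p$ and $q\ge1$. This is Baker's bound for the linear form $q\log e^{i\pi\alpha}-p\log(-1)$.

## III. TRACTABLE PLANTS

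### A. Detectable Costs

The following baseline uses a standard detectability estimate from model predictive control [16].

**Proposition 1 (Logarithmic horizon).** *If $(Q,A)$ is detectable, every optimal horizon is at most $C\log(2+\|x_0\|^2/w)$. An exactly optimal horizon can be found in polynomial time.*

*Proof.* Choose $H$ such that $A-HQ^{1/2}$ is stable, and a Euclidean norm in which it is a strict contraction. Write

$$
Ax+Bu=(A-HQ^{1/2})x+HQ^{1/2}x+Bu .
$$

By Young's inequality, a small multiple $W$ of the squared norm satisfies

$$
W(Ax+Bu)\le\sigma W(x)+\ell(x,u) \tag{4}
$$

for some $\sigma\in(0,1)$. Fix $\kappa$ with $\|x\|_{Q_f}^2\le\kappa W(x)$.

Let $T\ge2$ be optimal. Along its optimal trajectory put

$$
S_t=\sum_{k=t}^{T-1}\big(\ell(x_k,u_k)+w\big),\qquad Y_t=W(x_t)+S_t .
$$

For $1\le t<T$, stopping this trajectory at time $t$ cannot lower the cost, so $S_t\le\kappa W(x_t)$. By (4),

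$$
Y_{t+1}\le Y_t-(1-\sigma)W(x_t)\le\Big(1-\frac{1-\sigma}{1+\kappa}\Big)Y_t .
$$

Moreover $Y_{T-1}\ge w$, while $Y_1\le W(x_0)+J_T-w\le W(x_0)+V_1(x_0)\le C\|x_0\|^2$. This bounds $T$. The polynomially many remaining horizons are evaluated exactly. ∎

**Remark 1 (Contracted directions).** Proposition 1 covers $Q\succ0$. It also covers the condition $\|A\Pi\|_2<1$ of [5], where $\Pi$ projects orthogonally onto $\ker Q$. Indeed, the eigenvector of an unpenalized mode $\zeta$ lies in $\ker Q$, so $|\zeta|\le\|A\Pi\|_2$.

### B. Critical Modes of Rational Angle

Without detectability the optimal horizon can be exponentially long. When the angles are rational it can still be located without a scan.

**Theorem 1 (Rational angles).** *If $(A,B)$ is stabilizable and every critical mode has rational angle, then* HOR($\Sigma$) *is solvable in polynomial time.*

*Proof.* By the first fact of Section II-A, we may assume that $N$ is finite.

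*Step 1: Decoupling.* Let $\mathcal U\subseteq\mathcal N$ be the invariant subspace belonging to the critical modes. Use coordinates $x=(x^s,x^c)$ with $\mathcal U=\{x^s=0\}$. The component $x^s$ obeys a stabilizable system of its own, and $\ell$ depends only on $(x^s,u)$. The unpenalized modes of this quotient system are the noncritical ones.

By (F1), the quotient has a stabilizing Riccati solution $P\succeq0$. Its entries are algebraic, since it is the unique solution of a semialgebraic system with algebraic coefficients. Write $u$ as the associated feedback plus an invertible linear function of a new input $v$. With a suitable scaling of $v$, completion of squares turns the objective in (1) into

$$
\Phi(v)=\|x_0^s\|_P^2+\|v\|^2+\|x_T\|_{Q_f}^2-\|x_T^s\|_P^2, \tag{5}
$$

where $\|v\|^2=\sum_k\|v_k\|^2$.

The closed-loop matrix is block triangular. Its diagonal blocks are a stable matrix $A_s$ and a matrix $A_c$ whose eigenvalues are the critical modes. Their spectra are disjoint, so after adding a linear function of $x^s$ to $x^c$ we have

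$$
x^s_{k+1}=A_sx_k^s+B_sv_k,\qquad x^c_{k+1}=A_cx_k^c+B_cv_k .
$$

Put $\Psi=\|x_0\|^2+\Phi(v)$. We claim that, uniformly in $T$,

$$
\|x_T\|_{Q_f}^2+\|x_T^s\|^2+\|v\|^2\le C\Psi. \tag{6}
$$

The first term is at most $\Phi$, by (1). If $Q_f\succ0$, the first term controls the second. If $Q_f$ is singular, the quotient is detectable, and summing (4) for the quotient bounds the second term. The third is then bounded by (5).

*Step 2: Truncating the stable part.* For a depth $D\le T$, define

$$
\tilde x_T^s=\sum_{j=0}^{D-1}A_s^jB_sv_{T-1-j},\qquad \tilde x_T=(\tilde x_T^s,x_T^c).
$$

Let $\tilde\Phi$ be (5) with $\tilde x_T$ in place of $x_T$. Stability and (6) give $\|x_T-\tilde x_T\|\le C\sigma^D\Psi^{1/2}$ for some $\sigma<1$. Using (6) once more,

$$
|\tilde\Phi(v)-\Phi(v)|\le C\sigma^D\big(\|x_0\|^2+\Phi(v)\big). \tag{7}
$$

Take $D$ large enough that $C\sigma^D\le\frac12$. At $x_0=0$, (6) and (7) show that the Hessian of $\tilde\Phi$ is positive definite. By (2) and (7), $\tilde V_T=\min_v\tilde\Phi$ satisfies

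$$
|\tilde V_T-V_T|\le C\sigma^D\|x_0\|^2 .
$$

Some $D=O(\log(2+\|x_0\|^2/\delta))$ makes this error at most $\delta/8$.

*Step 3: A closed form.* Write $\tilde x_T=a_T+\Gamma_Tv$ with $a_T=(0,A_c^Tx_0^c)$, and let $\Delta=Q_f-\operatorname{diag}(P,0)$. Then

$$
\tilde V_T=\|x_0^s\|_P^2+a_T^\top\Delta\big(I+\Gamma_T\Gamma_T^\top\Delta\big)^{-1}a_T. \tag{8}
$$

The inverted matrix has determinant $\det(I+\Gamma_T^\top\Delta\Gamma_T)>0$. The only block of $\Gamma_T\Gamma_T^\top$ that depends on $T$ is $\sum_{j<T}A_c^jB_cB_c^\top(A_c^j)^\top$. The other blocks are sums of $D$ terms and have polynomial bit length.

Choose $L$ such that $\zeta^L>0$ for every critical mode, and fix a residue class $T=Lk+j$. On this class, the entries of $A_c^T$ and of the $T$-dependent block are linear combinations of terms $k^e\beta^k$ with fixed positive algebraic bases $\beta$. Cramer's rule in (8) gives

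$$
\tilde V_T=\frac{\sum_if_i(k)\beta_i^k}{\sum_ig_i(k)\beta_i^k},\qquad\beta_1>\beta_2>\dots>0, \tag{9}
$$

with a nonzero denominator. The finitely many bases, and a bound on the degrees of the polynomials $f_i,g_i$, depend only on $\Sigma$. The coefficients lie in a fixed real number field and are computable in polynomial time.

*Step 4: Finding the minimum.* For integers $0\le k\le N$, the values $f_i(k)$ and $g_i(k)$ have polynomial bit length. Taking field norms shows that each is zero or has modulus in $[2^{-\Lambda},2^\Lambda]$, where $\Lambda$ is polynomially bounded. Let $i(k)$ be the least index with $g_i(k)\ne0$.

The ratios $\beta_i/\beta_{i+1}$ are constants greater than one. Hence there is a polynomially bounded $k_0$ such that two things hold for $k_0\le k\le N$. First, $f_i(k)=0$ for all $i<i(k)$, since otherwise (9) would violate $|\tilde V_T|\le C\|x_0\|^2$. Second, the terms with $i>i(k)$ are negligible:

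$$
\Big|\tilde V_T-\frac{f_{i(k)}(k)}{g_{i(k)}(k)}\Big|\le\frac\delta8. \tag{10}
$$

We enlarge $k_0$ if necessary so that $Lk_0\ge D$.

Let $g_{i_0}$ be the first of the polynomials $g_i$ that is not identically zero. Then $i(k)=i_0$ except at its roots. The function

$$
k\mapsto f_{i_0}(k)/g_{i_0}(k)+w(Lk+j)
$$

is rational of bounded degree, and it is monotone between consecutive real roots of $g_{i_0}$ and of its own derivative. It therefore suffices to test the integers within distance one of these roots or of the ends of the range. If the function is constant, the roots of its derivative are omitted. Real root isolation finds these candidates in polynomial time, and they include the exceptional values of $k$.

Evaluate the candidates in every residue class by (10), and evaluate all horizons below $L(k_0+1)$ exactly. Every horizon has been assigned an estimate within $\delta/4$ of its cost, and we return one with the least estimate. ∎

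## IV. HARD PLANTS

### A. Encoding a Congruence in a Resonant Oscillation

Fix an algebraic $\omega=e^{i\pi\alpha}$ with $\alpha\in(0,1)$ irrational. The sequence $\operatorname{Im}((\mu+\nu t)\omega^t)$ is small when the rotation $\omega^t$ nearly cancels the phase of $\mu+\nu t$ modulo $\pi$. On a short arc, that phase is close to a parabola. We tune the parabola so that the near-cancellations correspond to solutions of (3).

**Lemma 1 (Encoding).** *There are constants $G_0,C$ with the following property. Given an instance of (3) and an integer $G\ge G_0b$, one can compute an integer $M\in[G,G^C]$ in time polynomial in $\log G$. One can also compute any number of digits of two complex numbers $\mu,\nu$, of modulus at most $2bM$, in time polynomial in $\log G$ and that number. With*

$$
U=\lceil(c+\tfrac12)M\rceil,\qquad y_t=\operatorname{Im}\big((\mu+\nu t)\omega^t\big),
$$

*the following hold.*

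*(i) If (3) is solvable, some integer $t\in[0,U-M/4]$ has $|y_t|\le1/G$.*

*(ii) If $t$ is an integer with $|t|\le U$ and $|y_t|\le1$, then the integer nearest to $|t|/M$ solves (3).*

*Proof.* Put $K=G^3$. The constants in $O(\cdot)$ below are absolute, and $G_0$ is taken large compared with them.

*Step 1: A rational approximation.* Let $p^-/q^-$ and $p/q$ be the first consecutive convergents of $\alpha$ with $q\ge K^3$ and $pq^--p^-q=1$. The usual continued fraction estimates read

$$
0<p-q\alpha<\frac1q,\qquad\frac1{2q}<q^-\alpha-p^-<\frac1q .
$$

By (F3), each convergent denominator is at most a fixed power of twice its predecessor. Thus $q\le G^C$, and these convergents can be computed from $O_\omega(\log G)$ digits of $\alpha$. Define

$$
M=Kq-q^-,\qquad M'=Kp-p^-,\qquad\lambda=M(M'-M\alpha).
$$

We have $(K-1)q\le M\le Kq$ and $M'-M\alpha=K(p-q\alpha)+(q^-\alpha-p^-)$. Consequently

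$$
M'q-Mp=1,\qquad\frac qM\le\frac2K,\qquad M\ge\frac{K^4}2,\qquad\frac K4\le\lambda\le2K^2. \tag{11}
$$

*Step 2: The phase.* Set

$$
h(\xi)=\frac{\xi^2-a}b,\qquad z=\frac1{b\lambda}+\frac{i\pi\lambda}M,\qquad\mu=2bM\,e^{i\pi a/(bM)},\qquad\nu=\frac{\mu z}M .
$$

Let $t$ be an integer with $|t|\le U\le bM$, and write $\xi=t/M$. By (11), $b|z|\le\frac12$. Integrating

$$
\frac d{d\xi}\arg(1+z\xi)=\frac{\operatorname{Im}z}{|1+z\xi|^2}=\operatorname{Im}z\,\big(1-2\xi\operatorname{Re}z+O(|z|^2\xi^2)\big)
$$

gives

$$
\arg(1+z\xi)=\frac\pi M\Big(\lambda\xi-\frac{\xi^2}b+r_t\Big).
$$

By (11), the remainder satisfies

$$
|r_t|=O(\lambda|z|^2b^3)=O\Big(\frac b\lambda+\frac{b^3\lambda^3}{M^2}\Big)=O\Big(\frac bK\Big).
$$

Since $t\alpha=(tM'-\lambda\xi)/M$, the terms $\lambda\xi$ cancel, and

$$
y_t=2bM\,|1+z\xi|\,\sin\Big(\frac\pi M\big(tM'-h(\xi)+r_t\big)\Big).
$$

Let $\eta_t$ be the distance from $tM'-h(\xi)+r_t$ to $M\mathbb Z$. As $\frac12\le|1+z\xi|\le\frac32$,

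$$
2b\,\eta_t\le|y_t|\le10b\,\eta_t. \tag{12}
$$

*Step 3: The congruence.* By (11), an integer $j$ satisfies $j\equiv tM'\pmod M$ exactly when $t=mM+qj$ for an integer $m$. If also $|j|\le2b$, then

$$
|\xi-m|\le\frac{4b}K\le\frac18,\qquad|h(\xi)-h(m)|=O\Big(\frac bK\Big). \tag{13}
$$

For (i), let $m$ solve (3). Then $j=h(m)$ is an integer in $[0,b]$, and $t=mM+qj$ lies in $[0,(c+\frac18)M]$. By (13), $\eta_t=O(b/K)$. Hence (12) gives $|y_t|=O(b^2/K)\le1/G$.

For (ii), (12) provides an integer $j\equiv tM'\pmod M$ with

$$
|j-h(\xi)|\le\frac1{2b}+O\Big(\frac bK\Big).
$$

Since $|h(\xi)|\le b$, we have $|j|\le2b$. For the corresponding $m$, (13) gives $|j-h(m)|<1/b$. The integer $bj-(m^2-a)$ therefore vanishes. Finally $|m|\le U/M+\frac18<c+1$, so $|m|$ solves (3), and it is the integer nearest to $|t|/M$. ∎

From now on $G=G_1b$, where $G_1$ is a sufficiently large integer depending only on the plant. We call $t$ *revealing* if the integer nearest to $|t|/M$ solves (3). This can be tested in polynomial time, and an unsolvable instance has no revealing integer. To prove NP-hardness, it is enough to show that on solvable instances every acceptable horizon yields a revealing integer.

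The initial states constructed below are real vectors of norm at most $G^C$, computable to any precision in polynomial time. By (2), we can replace them by rational vectors of polynomial length while changing every $J_T$ by at most $\delta$.

### B. A Four-State Plant

Let $\zeta=\rho\omega$ be algebraic with $\rho\ge1$, and write

$$
(X-\zeta)^2(X-\bar\zeta)^2=X^4+\chi_3X^3+\chi_2X^2+\chi_1X+\chi_0 .
$$

Define $\Sigma_4(\zeta)$ by the state $x_k=(p_k,p_{k+1},p_{k+2},p_{k+3})$ and

$$
p_{k+4}=-\sum_{j=0}^3\chi_jp_{k+j}+u_k,\qquad Q=0,\quad R=1,\quad\|x_T\|_{Q_f}^2=p_T^2. \tag{14}
$$

This plant is controllable, and its only modes are $\zeta$ and $\bar\zeta$.

**Theorem 2 (Hardness in four states).** *Let $\zeta$ be algebraic, of irrational angle, with $|\zeta|\ge1$.*

*(i)* HOR($\Sigma_4(\zeta)$) *is NP-hard even for $w=\delta=1$ and $N=\infty$, when $x_0$ is the only input.*

*(ii) There is $\gamma>0$ such that, given $x_0$ and a finite $N$, with $w=1$, it is NP-hard to find $T\le N$ with $J_T\le N^\gamma J^\star$.*

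*Proof.* Replacing $\zeta$ by $\bar\zeta$ if necessary, assume $\alpha\in(0,1)$. Let $\bar p_T$ be the free response and $\phi_k$ the impulse response of (14). Minimizing $\|u\|^2+(\bar p_T+\sum_k\phi_{T-1-k}u_k)^2$ gives

$$
V_T=\frac{\bar p_T^2}{g_T},\qquad g_T=1+\sum_{k<T}\phi_k^2. \tag{15}
$$

The transfer function has a double pole at $\zeta$. Hence $\phi_k=\rho^k\operatorname{Im}((\mu_0+\nu_0k)\omega^k)$ with $\nu_0\ne0$. The inequality $\sin^2\vartheta+\sin^2(\vartheta+\pi\alpha)\ge1-|\cos\pi\alpha|>0$ shows that $\phi_k^2+\phi_{k+1}^2$ has exact order $\rho^{2k}k^2$. So there are constants $C_1,C_2>0$ with

$$
C_1\rho^{2T}T^d\le g_T\le C_2\rho^{2T}T^d\qquad(T\ge1), \tag{16}
$$

where $d=3$ if $\rho=1$ and $d=2$ otherwise.

Apply Lemma 1. For a level $\Theta>0$ chosen below, let $s^2=C_2(2U)^d\Theta$. The sequence $s\rho^Ty_{T-U}$ solves the homogeneous recurrence. Take its first four terms as $x_0$, so that it equals $\bar p_T$. Lemma 1, (15) and (16) give two conclusions.

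- If $T\le2U$ and $T-U$ is not revealing, then $|y_{T-U}|>1$, so $V_T\ge\Theta$.
- If (3) is solvable, some $T_1\in[U,2U-M/4]$ has $V_{T_1}\le C_3\Theta/G^2$, where $C_3=2^dC_2/C_1$.

For (i), take $\Theta=2U$. Every $T$ for which $T-U$ is not revealing has $J_T\ge2U$, including those with $T>2U$. On a solvable instance, $U\le bM$ gives

$$
J_{T_1}\le2U-\frac M4+\frac{2C_3bM}{G^2}\le2U-\frac M8 .
$$

The gap $M/8$ exceeds $3$, which covers the tolerance and the rounding of $x_0$. Every acceptable $T$ therefore makes $T-U$ revealing.

For (ii), take $N=2U$ and $\Theta=G^2N$, and round $x_0$ so that costs change by at most $1$. Horizons that do not yield a revealing integer cost at least $G^2N-1$. On a solvable instance, $J^\star\le(C_3+2)N$. Thus every horizon within a factor $G$ of optimal yields a revealing integer. Since $N\le G^C$, some fixed $\gamma>0$ has $N^\gamma\le G$. ∎

**Remark 2 (Near zeros).** When (14) has integer coefficients, the existence of $T\le N$ with $V_T=0$ can be decided in randomized polynomial time by [9]. The hardness comes from comparing small values, which is what optimization requires.

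### C. A Definite Terminal Cost

Plant (14) penalizes only one terminal coordinate. On the unit circle, a singular running cost alone is enough for hardness. The obstacle is that a definite terminal cost adds a large smooth term to $V_T$. We use a second subsystem to flatten that term.

Consider first the real double integrator $p^+=p+v$, $v^+=v+u$, and put $r=2p+v$. It reaches the origin in $\tau\ge2$ steps exactly when

$$
\sum_{k<\tau}u_k=-v,\qquad\sum_{k<\tau}\Big(\frac{\tau-1}2-k\Big)u_k=-\frac{r+\tau v}2 .
$$

The two coefficient vectors are orthogonal, with squared norms $\tau$ and $(\tau^3-\tau)/12$. The least energy needed is therefore the positive definite form

$$
E_\tau(p,v)=\frac{4v^2\tau^2+6rv\tau+3r^2-v^2}{\tau^3-\tau}. \tag{17}
$$

Subtraction gives, for $\tau\ge3$,

$$
E_{\tau-1}-E_\tau=\frac{\big(3r+(2\tau-1)v\big)^2}{(\tau-2)(\tau^3-\tau)}. \tag{18}
$$

Define $\Sigma_8(\omega)$ as two copies, with states $\xi_1,\xi_2\in\mathbb C^2$, of

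$$
p_{k+1}=\omega(p_k+v_k),\qquad v_{k+1}=\omega(v_k+u_k),\qquad u_k\in\mathbb C .
$$

The running cost is the sum of $|u_k|^2$ over both copies, and the terminal cost is

$$
E_3(\operatorname{Re}\xi_1)+E_2(\operatorname{Im}\xi_1)+E_3(\operatorname{Re}\xi_2)+E_3(\operatorname{Im}\xi_2).
$$

As a real plant, it is controllable and has eight states and four inputs. It has $Q=0$ and $Q_f\succ0$, and its only modes are $\omega$ and $\bar\omega$.

**Theorem 3 (Hardness with a definite terminal cost).** *Let $\omega$ be algebraic, of irrational angle, with $|\omega|=1$. Then* HOR($\Sigma_8(\omega)$) *is NP-hard even for $w=1$ and $N=\infty$, with $x_0$ and $\delta$ as inputs.*

*Proof.* Conjugating all states if necessary, assume $\alpha\in(0,1)$.

*Step 1: The value.* For a horizon $T$, multiply the states and inputs at time $k$ by $\omega^{T-k}$. The plant becomes four real double integrators. Their initial states are the real and imaginary parts of $\omega^T\xi_1$ and $\omega^T\xi_2$, and the terminal cost is unchanged. By dynamic programming, a terminal cost $E_j$ gives the value $E_{T+j}$.

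Let $(r_j,v_j)\in\mathbb C^2$ be the initial state of copy $j$ in the coordinates $(r,v)$, and put

$$
\tau=T+3,\qquad X^{(j)}=\operatorname{Re}\left[\begin{pmatrix}r_j\\v_j\end{pmatrix}\begin{pmatrix}r_j\\v_j\end{pmatrix}^{\!*}\right],\qquad X=X^{(1)}+X^{(2)}.
$$

These matrices are unchanged when the states are multiplied by $\omega^T$. By (17) and (18),

$$
V_T=\frac{4X_{22}\tau^2+6X_{12}\tau+3X_{11}-X_{22}}{\tau^3-\tau}+\frac{\Big(\operatorname{Im}\big[\omega^T\big(3r_1+(2\tau-1)v_1\big)\big]\Big)^2}{(\tau-2)(\tau^3-\tau)}. \tag{19}
$$

*Step 2: The initial state.* Apply Lemma 1, and set

$$
S=(bM)^7,\qquad s^2=2SU^4,\qquad t=\tau-S .
$$

Choose

$$
v_1=\tfrac12s\,\omega^{3-S}\nu,\qquad r_1=\tfrac13\big(s\,\omega^{3-S}\mu-(2S-1)v_1\big).
$$

Then the imaginary part in (19) equals $sy_t$. We choose the second copy so that

$$
X_{22}=\frac{6S^2+1}4,\qquad X_{12}=-\frac23(S^3+S),\qquad X_{11}=\frac{S^4+X_{22}}3. \tag{20}
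$$

To see that this is possible, let $\Omega=\operatorname{diag}(S^{-2},S^{-1})$. Then

$$
\Omega X\Omega=\begin{pmatrix}1/3&-2/3\\-2/3&3/2\end{pmatrix}+O(S^{-2}),
$$

and the displayed matrix is positive definite, with determinant $1/18$. On the other hand, $|v_1|\le sbM$ and $|r_1|\le2sSbM$, so

$$
\Omega X^{(1)}\Omega=O\big((bM)^6/S\big)=O\big(1/(bM)\big).
$$

Thus $X-X^{(1)}\succ0$. Take the two columns of its Cholesky factor as the real and imaginary parts of $(r_2,v_2)$.

With (20), the first numerator in (19) equals $(\tau-S)^4-(\tau-4S)(\tau^3-\tau)$. Adding $T=\tau-3$ gives the exact identity

$$
J_T=4S-3+\frac{t^4+s^2y_t^2/(\tau-2)}{\tau^3-\tau}\qquad(T\ge1). \tag{21}
$$

*Step 3: The gap.* Let $\Theta=U^4/(S+U)^3$. If $|t|>U$, the fraction in (21) is at least $t^4/(S+|t|)^3\ge\Theta$. If $|t|\le U$, then

$$
U^4\le\frac{s^2}{\tau-2}\le4U^4 .
$$

In that range, a non-revealing $t$ has $|y_t|>1$, so the fraction is again at least $\Theta$.

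If (3) is solvable, Lemma 1 supplies $t$ with $0\le t\le U(1-\frac1{4b})$ and $|y_t|\le1/G$. Its fraction is at most

$$
\frac{U^4}{(S-1)^3}\Big(1-\frac1{4b}+\frac4{G^2}\Big)\le\Theta\Big(1-\frac1{16b}\Big),
$$

because $G^2\ge32b$ and $U/S\le(bM)^{-6}$. The gap $\Theta/(16b)$ is at least $4S^{-3}$. Take $\delta=S^{-3}$ and round $x_0$ as above. On a solvable instance, every acceptable $T$ makes $T+3-S$ revealing. ∎

### D. The Dichotomy

Let $Z$ be a set of algebraic numbers closed under complex conjugation. Let $\mathcal P(Z)$ be the class of stabilizable plants whose unpenalized modes lie in $Z$. Let $\mathcal P_+(Z)$ be its subclass with $Q_f\succ0$.

**Theorem 4 (Dichotomy).**

*(a) If $Z$ contains no $\zeta$ of irrational angle with $|\zeta|\ge1$, then* HOR($\Sigma$) *is solvable in polynomial time for every $\Sigma\in\mathcal P(Z)$. Otherwise it is NP-hard for some controllable four-state plant in $\mathcal P(Z)$.*

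*(b) If $Z$ contains no $\zeta$ of irrational angle with $|\zeta|=1$, then* HOR($\Sigma$) *is solvable in polynomial time for every $\Sigma\in\mathcal P_+(Z)$. Otherwise it is NP-hard for some controllable eight-state plant in $\mathcal P_+(Z)$.*

*Proof.* Both positive statements follow from Theorem 1. The negative statements are Theorems 2 and 3. ∎

## V. EXAMPLES

### A. An Integer Plant

Take $\zeta=(1+i\sqrt7)/2$. Its angle is irrational, since $2\cos(2\arg\zeta)=-3/2$ is not an algebraic integer. Plant (14) becomes

$$
p_{k+4}=2p_{k+3}-5p_{k+2}+4p_{k+1}-4p_k+u_k .
$$

Given rationals $p_0,\dots,p_3$, it is NP-hard to choose $T$ so that the least value of

$$
p_T^2+\sum_{k<T}u_k^2+T
$$

is within $1$ of optimal. Table I shows how the answer changes with the weights and the angle.

**TABLE I.** Complexity of the horizon search for fixed plants.

| Plant | Critical modes | Horizon search |
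|---|---|---|
| Double integrator, $Q=\operatorname{diag}(1,0)$ | none | polynomial |
| Double integrator, $Q=0$ | $1$ | polynomial |
| The integer plant above | $(1\pm i\sqrt7)/2$ | NP-hard |
| The same with $Q_f=I$, or with $Q\succ0$ | none | polynomial |
| $\Sigma_8((3+4i)/5)$ | $(3\pm4i)/5$ | NP-hard |
| $\Sigma_8(i)$ | $\pm i$ | polynomial |

### B. Diagonal Loading

The experiments of [5] show that replacing $Q$ by $Q+\varepsilon I$ can select a wrong horizon in floating point. Proposition 1 shows that a fixed $\varepsilon$ can also fail in exact arithmetic. For $A=B=R=Q_f=w=1$, $Q=0$ and $N=\infty$, we have $V_T=x_0^2/(T+1)$, so $J^\star\sim2|x_0|$ as $|x_0|\to\infty$. The loaded problem selects a horizon of order at most $\log|x_0|$. The true cost of that horizon is at least of order $x_0^2/\log|x_0|$, so its ratio to $J^\star$ is unbounded.

The separation between definite and semidefinite costs does rely on fixing the plant. In (14) with $|\zeta|=1$, powers of $A$ grow only linearly. Evaluating the loaded cost on the unloaded optimal trajectory shows that loading changes each $V_T$, $T\le N$, by at most $C\varepsilon N^C\|x_0\|^2$. If $\varepsilon$ is an input with polynomially many bits, the reduction of Theorem 2(ii) therefore still applies.

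## VI. CONCLUSION

For a fixed time-invariant plant, passing from definite to semidefinite running costs can take horizon selection from polynomial time to NP-hardness. Among stabilizable plants, the modes that permit this are exactly the undetectable ones of irrational angle. A definite terminal cost neutralizes those outside the unit circle, but not those on it. Unless P = NP, the scan in [3]–[5] cannot in general be replaced by a search polynomial in $\log N$ and the length of the remaining input, even in four states.

The hardness is of the weak kind. It uses very long horizons and precisely specified initial states, and Theorem 3 also uses a very small tolerance. It is consistent with the efficiency of a scan for moderate $N$. Theorem 4 classifies sets of modes rather than individual plants: a plant with $Q_f=0$, for example, always has $T=1$ as an optimal horizon. We have not determined whether fewer than four states suffice for hardness, nor classified plants that are neither stabilizable nor detectable.
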